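\documentclass[11pt,a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{geometry}
\usepackage{hyperref}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb R}
\newcommand{\bb}{\mathbf b}
\newcommand{\re}{\operatorname{Re}}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\title{Short Proofs of Entropic Inequalities and Limit Theorems\\ in Boolean Probability}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give short, self-contained proofs of four theorems of Pan on Boolean entropy and Fisher information. For symmetric laws, the fractional Stam inequality is reduced to a pointwise inequality between quantile functions. The same inequality gives a fractional entropy power inequality for symmetric laws of finite variance. For a centered law of variance one, we write the entropy deficit in the Boolean central limit theorem as the integral of an explicit nonnegative function. It follows that the deficit tends to zero if the initial entropy is finite, and stays infinite otherwise. If the entropy and the fourth moment are finite, the formula shows that the deficit is
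\[
\frac{m_4-1-m_3^2}{2}\,\frac{\log n}{n}+o\Big(\frac{\log n}{n}\Big).
\]
For symmetric laws with finite fourth moment and finite Fisher information, the corresponding asymptotics of the Fisher information follow by rescaling the quantile function.
\end{abstract}

\tableofcontents

\section{Introduction}

Let $H$ denote Shannon's entropy. The Shannon--Stam inequality says that $e^{2H}$ is superadditive on sums of independent real random variables, and Stam \cite{Stam} derived it from the same property of the reciprocal Fisher information. Artstein, Ball, Barthe and Naor \cite{ABBN} strengthened it by comparing a sum with the sums that omit one term. General families of partial sums were treated by Madiman and Barron \cite{MB}, and fractional partitions by Madiman and Ghassemi \cite{MG}. Convergence of entropy in the central limit theorem is due to Barron \cite{Barron}, and its exact rate under moment assumptions was found in \cite{BCG}. For the parallel results in free probability, see \cite{SV,Shl,Wang,CG}.

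In Boolean probability, the central limit law is $\bb=\frac12(\delta_{-1}+\delta_1)$, as shown by Speicher and Woroudi \cite{SW}. The Boolean entropy, introduced by Pan, and the Boolean Fisher information, introduced by C\'ebron and Pan, are
\[
\Gamma(\mu)=\int\log|x|\,d\mu(x),
\qquad
\Psi(\mu)=\iint\frac{\log x^2-\log y^2}{x^2-y^2}\,d\mu(x)\,d\mu(y);
\]
see \cite{CP} for an account of both. We consider $\Gamma$ for laws with finite second moment and $\Psi$ for symmetric laws. For bounded symmetric variables, C\'ebron and Pan proved Stam and entropy power inequalities. They also obtained upper bounds in the central limit theorem, of order $n^{-1}\log n$ for $\Gamma$ and $n^{-1/2}$ for $\Psi$, for symmetric laws with finite moments of orders $4$ and $-2$.

Pan \cite{Pan} recently proved the four theorems below. The purpose of this note is to prove all of them more simply, with no additional hypotheses. The first concerns the partial sums $S_A=\sum_{i\in A}X_i$, where $A\subseteq[n]=\{1,\dots,n\}$.

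\begin{theorem}\label{thm:stam}
Let $X_1,\dots,X_n$ be Boolean independent self-adjoint variables with symmetric laws, not necessarily bounded. Let $\mathcal C$ be a family of nonempty subsets of $[n]$, with weights $\beta_A\ge0$ such that
\begin{equation}\label{eq:packing}
\sum_{A\in\mathcal C:\,i\in A}\beta_A\le1\qquad\text{for all }i\in[n].
\end{equation}
Then, with the convention $1/\infty=0$,
\[
\frac1{\Psi(S_{[n]})}\ge\sum_{A\in\mathcal C}\frac{\beta_A}{\Psi(S_A)}.
\]
\end{theorem}

The statement in \cite{Pan} requires equality in \eqref{eq:packing}. The two forms are equivalent, since any missing weight can be put on singletons. Our proof also gives the same inequality for $e^{2\Gamma}$ in place of $1/\Psi$ when the variances are finite (Corollary~\ref{cor:epi}). In \cite{Pan}, this is obtained for bounded variables and the sums that omit one term.

For the limit theorems, let $\mu$ have mean $0$ and variance $1$, and write $m_k$ for its moments. For real $t\ge1$, let $\mu_t$ be the Boolean power $\mu^{\uplus t}$ dilated by $t^{-1/2}$. Thus $\mu_n$ is the law of the normalized sum of $n$ Boolean independent copies. The entropy and Fisher information relative to $\bb$ are
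\[
\Gamma(\mu_t\mid\bb)=-\Gamma(\mu_t),\qquad \Psi(\mu_t\mid\bb)=\Psi(\mu_t)-1.
\]

\begin{theorem}\label{thm:conv}
Let $\mu$ have mean $0$ and variance $1$. If $\Gamma(\mu)$ is finite, then $\Gamma(\mu_t)\to0$ as $t\to\infty$. Otherwise $\Gamma(\mu_t)=-\infty$ for all $t\ge1$.
\end{theorem}

\begin{theorem}\label{thm:rate}
Let $\mu$ have mean $0$ and variance $1$, and suppose that $m_4$ and $\Gamma(\mu)$ are finite. Then, as $t\to\infty$,
\[
\Gamma(\mu_t\mid\bb)=\frac{m_4-1-m_3^2}{2}\,\frac{\log t}{t}+o\Big(\frac{\log t}{t}\Big).
\]
\end{theorem}

\begin{theorem}\label{thm:fisher}
Let $\mu$ be symmetric with variance $1$, and suppose that $m_4$ and $\Psi(\mu)$ are finite. Then, as $t\to\infty$,
\[
\Psi(\mu_t\mid\bb)=2(m_4-1)\frac{\log t}{t}+o\Big(\frac{\log t}{t}\Big).
\]
\end{theorem}

The proofs rest on two observations. First, for a symmetric law, $\Psi$ is an average of $1/\sigma$, where $\sigma$ is a quantile function that solves a scalar fixed point equation. That equation makes $\sigma$ fractionally superadditive at each point, and Theorem~\ref{thm:stam} then follows from the Cauchy--Schwarz inequality. The proof in \cite{Pan} uses the ordinary Stam inequality, an estimate for Boolean powers, a case distinction and a regularization; none of these is needed here. The central limit flow merely rescales $\sigma$, which gives Theorem~\ref{thm:fisher}.

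Second, without symmetry, the entropy deficit is given by the exact formula
\begin{equation}\label{eq:intro}
-2\Gamma(\mu_t)=\int_0^\infty\frac{t}{s(t+s)}\,\re\frac{q(s)}{t+s+q(s)}\,ds,
\end{equation}
where $q$ does not depend on $t$ and has nonnegative real part. Theorems~\ref{thm:conv} and~\ref{thm:rate} are read off from it. This replaces the differential inequality along the flow used in \cite{Pan} for the former, and the expansion with a five-term remainder used there for the latter.

Several ingredients come from earlier work. The representations \eqref{eq:resolvent} and the monotonicity of the function $r_\mu$ below are the starting point of \cite{Pan} as well. The function $\sigma$ is a reparametrized $S$-transform, and our formula for $\Gamma$ in terms of it is due to Haagerup and M\"oller \cite{HM}; see Remark~\ref{rem:S}. The function $q$ comes from the second step of the continued fraction of the Cauchy transform, which Salazar \cite[Proposition~3]{Sal} used for a Boolean Berry--Esseen bound. We prove what we need of these facts, and take as known only the basic properties of Boolean convolution recalled in Section~\ref{sec:conv}.

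\medskip
\noindent\textbf{Organization of the paper.} Section~\ref{sec:prelim} sets up the integral representations. Theorem~\ref{thm:stam} and its entropy counterpart are proved in Section~\ref{sec:stam}, and the three limit theorems in Section~\ref{sec:clt}.

\section{Preliminaries}\label{sec:prelim}

\subsection{Boolean convolution}\label{sec:conv}

For a probability measure $\mu$ on $\R$ and $\operatorname{Im}z>0$, put
\[
G_\mu(z)=\int\frac{d\mu(x)}{z-x},\qquad K_\mu(z)=z-\frac1{G_\mu(z)}.
\]
The Boolean convolution and the Boolean powers are the probability measures determined by $K_{\mu\uplus\nu}=K_\mu+K_\nu$ and $K_{\mu^{\uplus t}}=tK_\mu$ \cite{SW}. The law of a sum of Boolean independent self-adjoint variables is the Boolean convolution of their laws; see \cite{SW}, and \cite{Franz} for unbounded variables. This is our only use of independence. Functionals of a variable always refer to its law.

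Dilation gives $K_{\mu_t}(z)=\sqrt t\,K_\mu(\sqrt t\,z)$. A law is symmetric exactly when $K_\mu(-\bar z)=-\overline{K_\mu(z)}$, so convolution and powers preserve symmetry.

\subsection{Entropy and Fisher information on the imaginary axis}

From now on $s>0$ and $z=i\sqrt s$. For any law $\mu$, let
\[
\phi_\mu(s)=\re\big(zG_\mu(z)\big)=\int\frac{s}{s+x^2}\,d\mu(x).
\]
This function is positive, continuous and nondecreasing, and tends to $1$ at infinity. By monotone convergence, $s(1-\phi_\mu(s))\to m_2(\mu)$ as $s\to\infty$. For $t>0$ we have
\[
\frac{\log x^2-\log y^2}{x^2-y^2}=\int_0^\infty\frac{ds}{(s+x^2)(s+y^2)},
\qquad
\log\frac{x^2}{t}=\int_0^\infty\Big(\frac1{s+t}-\frac1{s+x^2}\Big)ds.
\]
The first kernel is understood as $x^{-2}$ when $x^2=y^2$, and as $+\infty$ when $xy=0$. Integrating in $x$ and $y$ gives
\begin{equation}\label{eq:resolvent}
\Psi(\mu)=\int_0^\infty\phi_\mu(s)^2\,\frac{ds}{s^2},
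\qquad
2\Gamma(\mu)-\log t=\int_0^\infty\Big(\frac{s}{s+t}-\phi_\mu(s)\Big)\frac{ds}{s}.
\end{equation}
These hold whether or not the values are finite. For the second, apply Tonelli's theorem separately on $\{x^2>t\}$ and $\{x^2\le t\}$; the first part is finite because $m_2(\mu)<\infty$.

\subsection{A quantile representation}

Let $\mu$ be symmetric. Then $zG_\mu(z)$ is real, and we set
\[
r_\mu(s)=zK_\mu(z)=\frac{s}{\phi_\mu(s)}-s\ge0.
\]
By definition, $r_\mu$ is additive under $\uplus$. It is nondecreasing, since by the Cauchy--Schwarz inequality
\[
r_\mu'(s)=\frac{\int(s+x^2)^{-2}\,d\mu(x)}{\big(\int(s+x^2)^{-1}\,d\mu(x)\big)^2}-1\ge0 .
\]
For $u>0$, define
\[
\sigma_\mu(u)=\inf\{s>0:\ u\,r_\mu(s)\le s\}.
\]
The condition $u\,r_\mu(s)\le s$ is the same as $u/(1+u)\le\phi_\mu(s)$, so $\sigma_\mu(u)$ is the quantile of $\phi_\mu$ at level $u/(1+u)$. In particular it is finite. As $\phi_\mu$ is continuous and nondecreasing,
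\begin{gather}
\sigma_\mu(u)\le s\iff u\,r_\mu(s)\le s\iff\frac{u}{1+u}\le\phi_\mu(s),\label{eq:equiv}\\
\sigma_\mu(u)=u\,r_\mu(\sigma_\mu(u))\quad\text{whenever }\sigma_\mu(u)>0.\label{eq:fixed}
\end{gather}

\begin{lemma}\label{lem:quantile}
For every symmetric law $\mu$, with $1/0=\infty$,
\begin{equation}\label{eq:psi}
\Psi(\mu)=\int_0^\infty\frac1{\sigma_\mu(u)}\,\frac{2u\,du}{(1+u)^3}.
\end{equation}
If also $m_2(\mu)<\infty$, then
\begin{equation}\label{eq:gamma}
2\Gamma(\mu)=\int_0^\infty\log\sigma_\mu(u)\,\frac{du}{(1+u)^2}.
\end{equation}
\end{lemma}

\begin{proof}
The derivative of $(u/(1+u))^2$ is $2u/(1+u)^3$, so \eqref{eq:equiv} gives
\[
\phi_\mu(s)^2=\int_0^\infty\mathbf 1_{\{\sigma_\mu(u)\le s\}}\,\frac{2u\,du}{(1+u)^3}.
\]
Integrating against $ds/s^2$ proves \eqref{eq:psi}.

Next, let $Y$ and $W$ be classically independent, with $Y\sim\mu$ and $\mathbb P(W\le u)=u/(1+u)$ for $u>0$. Then $\mathbb P(Y^2W\le s)=\phi_\mu(s)=\mathbb P(\sigma_\mu(W)\le s)$, by \eqref{eq:equiv}. Since $\log W$ is integrable and symmetric, $\mathbb E\log\sigma_\mu(W)=\mathbb E\log Y^2$. This is \eqref{eq:gamma}.
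\end{proof}

\begin{remark}\label{rem:S}
If $\mu(\{0\})=0$, then $u/\sigma_\mu(u)$ is the $S$-transform of the law of $Y^2$ at $-1/(1+u)$, and \eqref{eq:gamma} becomes \cite[Proposition~1]{HM}. The additivity of $r_\mu$ is also closely related to the homomorphism of Hasebe and Ueda \cite{HU} from Boolean additive convolution to Boolean max-convolution. Formula \eqref{eq:gamma} is needed only for Corollary~\ref{cor:epi}.
\end{remark}

\section{The fractional Stam inequality}\label{sec:stam}

We work under the hypotheses of Theorem~\ref{thm:stam}, and write $r_A$, $\sigma_A$, $\Psi_A$ for the quantities attached to $S_A$. Since $r_A=\sum_{i\in A}r_{\{i\}}$ is a sum of nonnegative terms, we have $r_A\le r_{[n]}$ and, by \eqref{eq:packing}, $\sum_A\beta_Ar_A\le r_{[n]}$.

\begin{lemma}\label{lem:super}
For every $u>0$, we have $\sum_A\beta_A\sigma_A(u)\le\sigma_{[n]}(u)$.
\end{lemma}

\begin{proof}
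Take $s>\sigma_{[n]}(u)$. Then $u\,r_A(s)\le u\,r_{[n]}(s)\le s$, so $\sigma_A(u)\le s$. By \eqref{eq:fixed} and the monotonicity of $r_A$, it follows that $\sigma_A(u)\le u\,r_A(s)$; this is trivially true also when $\sigma_A(u)=0$. Hence
\[
\sum_A\beta_A\sigma_A(u)\le u\sum_A\beta_Ar_A(s)\le u\,r_{[n]}(s)\le s.
\]
Let $s$ decrease to $\sigma_{[n]}(u)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:stam}]
Put $T=\sum_A\beta_A/\Psi_A$. Discard the sets that contribute $0$ to this sum; if none remains, there is nothing to prove. For the remaining sets, $\sigma_A>0$ almost everywhere by \eqref{eq:psi}. The Cauchy--Schwarz inequality and Lemma~\ref{lem:super} give
\[
T^2\le\Big(\sum_A\beta_A\sigma_A\Big)\Big(\sum_A\frac{\beta_A}{\Psi_A^2\,\sigma_A}\Big)
\le\sigma_{[n]}\sum_A\frac{\beta_A}{\Psi_A^2\,\sigma_A}.
\]
Divide by $\sigma_{[n]}$ and integrate against $2u(1+u)^{-3}du$. By \eqref{eq:psi}, the result is $T^2\,\Psi_{[n]}\le T$, as required.
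\end{proof}

Taking a geometric mean instead of a harmonic mean gives the entropy inequality.

\begin{corollary}\label{cor:epi}
In Theorem~\ref{thm:stam}, suppose also that every $X_i$ has finite variance. Then
\[
e^{2\Gamma(S_{[n]})}\ge\sum_{A\in\mathcal C}\beta_A\,e^{2\Gamma(S_A)}.
\]
\end{corollary}

\begin{proof}
Since $r_\mu(s)\to m_2(\mu)$ as $s\to\infty$, every $S_A$ has finite variance. Put $N_A=e^{2\Gamma(S_A)}$ and $T=\sum_A\beta_AN_A$, and again discard the zero terms. By Lemma~\ref{lem:super} and the concavity of the logarithm,
\[
\log\frac{\sigma_{[n]}}{T}\ge\sum_A\frac{\beta_AN_A}{T}\log\frac{\sigma_A}{N_A}.
\]
Integrate against $(1+u)^{-2}du$. By \eqref{eq:gamma}, the left side gives $2\Gamma(S_{[n]})-\log T$ and the right side gives $0$.
\end{proof}

If each index lies in at most $d$ members of $\mathcal C$, one may take $\beta_A=1/d$ in both results. This gives Boolean versions of the Madiman--Barron inequalities.

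\section{Entropy in the Boolean central limit theorem}\label{sec:clt}

Throughout this section $\mu$ has mean $0$ and variance $1$, and $t\ge1$. The positive constants $c,C$ depend only on $\mu$. When $m_4<\infty$, we write $v=m_4-1-m_3^2$.

\subsection{An exact formula and convergence of the entropy}

Recall that $z=i\sqrt s$, and define
\[
g(s)=1-zG_\mu(z)=\int\frac{x}{x-z}\,d\mu(x),\qquad q(s)=\frac1{g(s)}-1-s.
\]
Since $\re g(s)=\int x^2/(x^2+s)\,d\mu(x)>0$, the function $q$ is well defined and continuous.

\begin{lemma}\label{lem:q}
We have $\re q\ge0$. The function $q$ is bounded on $(0,1]$, and $q(s)=o(s)$ as $s\to\infty$. If $m_4<\infty$, then $q(s)=i\,m_3\sqrt s+v+o(1)$ as $s\to\infty$.
\end{lemma}

\begin{proof}
Let $f(x)=x/(x-z)$. Since $xf=x+zf$ and $m_1=0$,
\[
\int f\,d\mu=g,\qquad\int xf\,d\mu=zg,\qquad\int|f|^2\,d\mu=\re g.
\]
The functions $1$ and $x$ are orthonormal in $L^2(\mu)$, so Bessel's inequality gives $(1+s)|g|^2\le\re g$. This says that $\re q\ge0$. For $s\le1$ we have $|g(s)|\ge\re g(1)>0$, so $q$ is bounded there.

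Multiplying the second identity above by $-z$ gives
\[
sg(s)=\int x^2\,\frac{z}{z-x}\,d\mu(x).
\]
As $|z/(z-x)|\le1$, dominated convergence shows that $sg(s)\to1$, that is, $q(s)=o(s)$. If $m_4<\infty$, insert $\frac z{z-x}=1+\frac xz+\frac{x^2}{z^2}\cdot\frac z{z-x}$ to obtain in the same way
\[
sg(s)=1+\frac{m_3}{z}+\frac{m_4+o(1)}{z^2}.
\]
Taking reciprocals and using $s=-z^2$, we find $1/g=s+m_3z+m_4-m_3^2+o(1)$.
\end{proof}

The definition of $q$ can be rewritten as $K_\mu(z)=-z/(s+q)$. Therefore
\[
\phi_{\mu^{\uplus t}}(s)=\re\frac{z}{z-tK_\mu(z)}=\re\frac{s+q}{t+s+q}.
\]
In particular $m_2(\mu^{\uplus t})=\lim_{s\to\infty}s(1-\phi_{\mu^{\uplus t}}(s))=t$. Since $2\Gamma(\mu_t)=2\Gamma(\mu^{\uplus t})-\log t$, the second identity in \eqref{eq:resolvent} yields \eqref{eq:intro}:
\begin{equation}\label{eq:exact}
-2\Gamma(\mu_t)=\int_0^\infty E_t(s)\,ds,\qquad
E_t(s)=\frac{t}{s(t+s)}\,\re\frac{q}{t+s+q}.
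\end{equation}
Because $\re q\ge0$, we have $|t+s+q|\ge t+s$ and
\begin{equation}\label{eq:positive}
\re\frac{q}{t+s+q}=\frac{(t+s)\re q+|q|^2}{|t+s+q|^2}\ge0 .
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:conv}]
For $s\ge1$, use $E_t(s)\le\frac{|q(s)|}{s}\frac{t}{(t+s)^2}$ and substitute $s=tw$:
\[
\int_1^\infty E_t(s)\,ds\le\int_{1/t}^\infty\frac{|q(tw)|}{tw}\,\frac{dw}{(1+w)^2}.
\]
The function $|q(s)|/s$ is bounded on $[1,\infty)$ and tends to $0$. Hence the right side is finite, and tends to $0$ as $t\to\infty$ by dominated convergence.

For $s\le1$, we have $t\le t+s\le2t$ and $t\le|t+s+q|\le Ct$. With $L(s)=(\re q+|q|^2)/s$, formula \eqref{eq:positive} gives
\[
\frac{c}{t^2}\,L(s)\le E_t(s)\le\frac2t\,L(s).
\]
So $\Gamma(\mu_t)$ is finite if and only if $\int_0^1L<\infty$, a condition that does not involve $t$. When it holds,
\begin{equation}\label{eq:small}
\int_0^1E_t(s)\,ds=O(1/t),
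\end{equation}
and thus $\Gamma(\mu_t)\to0$.
\end{proof}

\subsection{The rate for the entropy}

The logarithm in both rates comes from the following elementary fact.

\begin{lemma}\label{lem:log}
Let $f:(0,\infty)\to\R$ be integrable on bounded intervals, and suppose that $sf(s)\to\ell\in\R$ as $s\to\infty$. Then, for each $k>0$,
\[
\int_0^\infty\frac{f(s)\,ds}{(1+s/t)^k}=\ell\log t+o(\log t)\qquad(t\to\infty).
\]
\end{lemma}

\begin{proof}
Given $\varepsilon>0$, choose $M>0$ with $|sf(s)-\ell|\le\varepsilon$ for $s\ge M$. The integral over $(0,M)$ is bounded uniformly in $t$, and
\[
\int_M^\infty\frac{ds}{s(1+s/t)^k}=\int_{M/t}^\infty\frac{dw}{w(1+w)^k}=\log t+O(1).
\]
The error is therefore at most $\varepsilon\log t+O(1)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:rate}]
By Lemma~\ref{lem:q}, $\re q(s)\to v$, and $|q(s)|^2\le Cs$ for $s\ge1$. For such $s$,
\[
\Big|\frac{q}{t+s+q}-\frac{q}{t+s}\Big|=\frac{|q|^2}{(t+s)\,|t+s+q|}\le\frac{Cs}{(t+s)^2}.
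\]
So dropping $q$ from the denominator in \eqref{eq:exact} changes $\int_1^\infty E_t$ by at most $\int_1^\infty Ct(t+s)^{-3}ds=O(1/t)$. Together with \eqref{eq:small} and Lemma~\ref{lem:log}, this gives
\[
-2t\,\Gamma(\mu_t)=\int_1^\infty\frac{\re q(s)}{s}\,\frac{ds}{(1+s/t)^2}+O(1)=v\log t+o(\log t).\qedhere
\]
\end{proof}

\subsection{The rate for the Fisher information}

\begin{proof}[Proof of Theorem~\ref{thm:fisher}]
Write $r=r_\mu$ and $\sigma=\sigma_\mu$. Since $r_{\mu_t}(s)=r(ts)$, the definition of the quantile gives $\sigma_{\mu_t}(u)=\sigma(tu)/t$. Apply \eqref{eq:psi} to $\mu_t$, subtract $1=\int_0^\infty2(1+u)^{-3}du$, and replace $u$ by $u/t$:
\[
t\,\big(\Psi(\mu_t)-1\big)=2\int_0^\infty\frac{f(u)\,du}{(1+u/t)^3},\qquad f(u)=\frac{u}{\sigma(u)}-1.
\]
As $\Psi(\mu)<\infty$, formula \eqref{eq:psi} shows that $f$ is integrable on bounded intervals.

By symmetry, $q$ is real and $m_3=0$. Thus $r(s)=zK_\mu(z)=s/(s+q(s))>0$, and $q(s)\to v=m_4-1$ by Lemma~\ref{lem:q}. Since $r$ is positive, \eqref{eq:equiv} shows that $\sigma(u)\to\infty$ as $u\to\infty$. For large $u$, the fixed point equation \eqref{eq:fixed} reads
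\[
u=\sigma(u)+q(\sigma(u))=\sigma(u)+v+o(1).
\]
Hence $uf(u)=\frac{u}{\sigma(u)}\big(u-\sigma(u)\big)\to v$, and Lemma~\ref{lem:log} gives $t(\Psi(\mu_t)-1)=2v\log t+o(\log t)$.
\end{proof}

\end{document}
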